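\documentclass[aps,prd,reprint,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A threshold theorem for strictly local generative samplers\\ of reflection-symmetric lattice field theories}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The effective sample size (ESS) of a fixed local generative sampler falls exponentially with the volume. We prove that the sampler can nevertheless be corrected at polynomial cost once its ESS passes a threshold in a single finite box. The target may be any bosonic lattice theory whose action is real, reflection invariant and built from unit hypercubes, such as $\phi^4$ theory or Wilson gauge theory at any coupling. The sampler must be strictly local: its forward map, importance weight and reverse map have a finite range $R$. Suppose that its population ESS fraction is at least $\exp[-\eta_0(L_0/R)^d]$ on one torus whose side $L_0$ is a multiple of $10R$. Then, on every larger such torus, redrawing its noise in small patches yields a field that agrees with an exact sample in each cell of side $R$ with probability at least $1-\delta$, using $\delta^{-C}$ local calls of the sampler per cell. The constants $\eta_0$ and $C$ depend only on the dimension $d$. No mixing assumption or target marginal is needed. The same condition implies a mass gap of at least a constant times $1/R$, which gives a model-independent upper bound on the ESS in terms of the correlation length. In $\phi^4$ theory the threshold can be reached if and only if the correlation length is finite. The value of $\eta_0$ given by the proof is far too small for practical use.
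\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A generative sampler turns independent noise into an approximate sample of a lattice field theory and attaches an importance weight to it. Trivializing maps~\cite{Luscher}, normalizing flows~\cite{Albergo,Kanwar} and stochastic flows~\cite{Caselle} are of this kind, as are diffusion models~\cite{WangAartsZhou} when they are equipped with path weights. The weight allows the error of the model to be removed, either by reweighting or by an independence Metropolis test.

Both corrections fail in large volumes. The population effective sample size (ESS) fraction is $e^{-D_2}$, where $D_2$ is a R\'enyi divergence, and for a fixed local model $D_2$ is extensive~\cite{Abbott}. The same is true of the variance of the log weight~\cite{FACT}. The number of samples needed for reweighting then grows exponentially~\cite{ChatterjeeDiaconis}. Iso and Wang~\cite{IsoWang} resolved the divergence by scale and showed in the free field that a mass error contributes a fixed amount per correlation volume. They combined a test on a few collective variables with local relaxation, and proved a volume-independent bound on the remaining bias of the mode variances in the free field. Their method needs the target marginal as input, and they leave the volume problem open.

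Locality suggests a remedy. Finkenrath restricts flow proposals to small domains~\cite{Finkenrath}, and Albandea \emph{et al.} run hybrid Monte Carlo in the latent variables of a local flow~\cite{Albandea}. The evidence for these methods is numerical. Rigorous volume-independent bounds are known under additional assumptions: weak coupling for block particle filters~\cite{RvH}, control of the spatial response for local score models~\cite{Xi}, and mixing in a finite box under every boundary condition for local Markov chains~\cite{DS,MO}. An ESS gives no direct information of this type. It is one average over a periodic box, and it allows the local weights to be arbitrarily large or small on rare configurations.

This leaves two questions:
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item Can a sampler of fixed quality be corrected in arbitrarily large volumes, or must it be improved as the volume grows?
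\item What does its ESS in a finite box imply about the long-distance behavior of the target?
\end{enumerate}
We answer both for bosonic theories with reflection-invariant actions built from unit hypercubes, and for samplers whose forward map, weight and reverse map have a finite range $R$. The relevant number is the divergence per cell of side $R$. If it is below a constant $\eta_0(d)$ on one torus with a multiple of ten cells per side, the sampler can be corrected on all larger such tori. An error $\delta$ per cell costs $\delta^{-C(d)}$ local calls per cell, and a small total variation error for the whole lattice costs a polynomial in the number of cells (Theorem~\ref{thm:main}). The couplings, the gauge group and the lattice spacing do not enter these constants. The statement has the form of the threshold theorem of fault-tolerant computation~\cite{AharonovBenOr}: a component of fixed accuracy suffices for a task of any size.

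For the second question, the same hypothesis forces all correlations of the target to decay exponentially on the scale $R$ (Theorem~\ref{thm:gap}). Conversely, every sampler in the class has $D_2\ge(L/R)^d\min\{\eta_0,e^{-CR/\xi}\}$, where $\xi$ is the correlation length. In $\phi^4$ theory the threshold can be reached exactly when $\xi$ is finite, and for large $\xi$ the necessary range is $\xi$ up to a logarithm (Theorem~\ref{thm:phi4}).

The main step uses the chessboard estimate~\cite{FILS} to turn the ESS into a bound on every local pattern of rare events. The regions in which the sampler fails then form a dilute gas of defects, which can be equilibrated by redrawing the noise. The other ingredients adapt known ideas: vacuum potentials~\cite{Georgii}, the conditional-probability thresholds of the algorithmic local lemma~\cite{Beck}, birth--death dynamics of contours and polymers~\cite{FFG,PolymerMC}, information percolation~\cite{LubetzkySly}, and the exchange of clusters between two replicas~\cite{vdBerg,Sheffield}. In polymer algorithms, small defect weights are assumed or are derived from a small parameter in the action. Here they follow from the ESS.

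Section~\ref{sec:setting} states the assumptions and the threshold theorem. Section~\ref{sec:defects} derives the defect gas, and Sec.~\ref{sec:chain} constructs the correction. Section~\ref{sec:gap} treats the mass gap and Sec.~\ref{sec:phi4} the $\phi^4$ theory. Limitations are discussed in Sec.~\ref{sec:discussion}, followed by the conclusions in Sec.~\ref{sec:concl}. The proofs are completed in Appendices~\ref{app:deriv} and~\ref{app:phi4}.

\section{Local samplers and effective sample size}\label{sec:setting}

\subsection{Targets}\label{sec:targets}
The lattice is a $d$-dimensional torus of side $L$. A field $\phi$ consists of site variables in a standard Borel space with a $\sigma$-finite measure, and link variables in a compact metrizable group with Haar measure. Either kind may be absent. A reflection in a lattice plane $x_\mu=\text{integer}$ moves the variables and inverts those on reversed links. The target is
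\begin{equation}\label{eq:target}
p=\frac{e^{-S}}{Z_L},\qquad S=\sum_{\square}S_\square,\qquad Z_L<\infty .
\end{equation}
The sum runs over unit hypercubes, and $S_\square$ is a real measurable function of the variables in the closed hypercube $\square$. We assume that the functions $S_\square$ do not depend on $L$ and are mapped into one another by translations and by these reflections. Nearest-neighbor $\phi^4$, O($n$) and CP$^{n-1}$ models, Wilson gauge theories and gauge--Higgs models have this form.

\subsection{Samplers}\label{sec:samplers}
Fix an integer $R\ge1$, and call $L$ \emph{admissible} if it is a multiple of $10R$. Divide the torus into $N=(L/R)^d$ cubic \emph{cells} of side $R$, assigning the link $(x,x+\hat\mu)$ to the cell of $x$. Distances between cells are measured in the maximum norm, in units of cells. For a set $A$ of cells, $A^{+n}$ is the set of cells within distance $n$ of $A$, and $i^{+n}=\{i\}^{+n}$.

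Each cell carries a noise variable $z_i$ with law $\gamma_0$ on a standard Borel space, and $\gamma$ is the product law. A \emph{local sampler of range $R$} consists of three rules, which are the same for every cell and every admissible $L$.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item \emph{Forward map.} The field $\phi=F(z)$ in cell $i$ depends only on the noise in $i^{+1}$.
\item \emph{Weight.} There is a function $0<w<\infty$ of the noise in a block of $2^d$ cells such that, for all $O\ge0$,
\begin{equation}\label{eq:weight}
W(z)=\prod_iw\big(z_{i+\{0,1\}^d}\big)\quad\text{satisfies}\quad\int O(F(z))\,W(z)\,d\gamma=\int O\,e^{-S}d\phi .
\end{equation}
We write $\pi=W\gamma/Z_L$. Thus $F(z)\sim p$ when $z\sim\pi$.
\item \emph{Reverse map.} There is a map $H$ with $H(\phi,\omega)\sim\pi$ when $\phi\sim p$. Here $\omega$ is auxiliary noise, identically distributed, independent between cells and independent of $\phi$. The value of $H$ in cell $i$ depends only on $\phi$ and $\omega$ in $i^{+1}$.
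\end{enumerate}
A flow with a product prior and finitely many convolutional coupling layers is a local sampler, with $W=e^{-S}/q$, where $q$ is the model density, and $H=F^{-1}$. So is a discretized diffusion with a product prior and local forward and backward kernels. In that case $z$ contains the initial field and all increments, $W$ is the path weight, and $H$ runs the backward process. The range must cover the receptive field of all layers or time steps together.

The population ESS fraction of the weights is $e^{-D_2}$, where
\begin{equation}\label{eq:D2}
D_2=D_2(\pi\|\gamma)=\log\frac{\E_\gamma W^2}{(\E_\gamma W)^2}.
\end{equation}
For a flow this equals $D_2(p\|q)$.

\subsection{Threshold theorem}
A \emph{call} is one draw from $\gamma_0$, one evaluation of $w$, or one evaluation of $F$ in a single cell. The reverse map is used only in the proof.

\begin{theorem}[Threshold]\label{thm:main}
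There are constants $\eta_0>0$ and $C<\infty$, depending only on $d$, with the following property. Let the target be as in Sec.~\ref{sec:targets}. Suppose that a local sampler satisfies
\begin{equation}\label{eq:threshold}
D_2\le\eta_0N_0
\end{equation}
on one admissible torus, of side $L_0$ and with $N_0$ cells. For every admissible $L\ge L_0$ and every $0<\delta\le1/2$, the algorithm of Sec.~\ref{sec:chain} makes at most $N\delta^{-C}$ calls. Its output $\phi$ can be coupled to an exact sample $\phi^*\sim p$ so that
\begin{equation}\label{eq:accuracy}
\Prob\big(\phi\ne\phi^*\text{ in cell }i\big)\le\delta\qquad\text{for every cell }i .
\end{equation}
\end{theorem}

An observable with $|O|\le1$ that depends on $n$ cells, however far apart, therefore has bias at most $2n\delta$. Replacing $\delta$ by $\delta/N$ gives a sample of the whole lattice within total variation distance $\delta$ of $p$, using $N(N/\delta)^C$ calls. The algorithm has access to the theory only through calls.

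Below, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. The constant $\eta_0$ is chosen last, small enough for the finitely many inequalities that require it.

\section{From the global overlap to dilute defects}\label{sec:defects}

In this section we assume $D_2\le\eta N_0$ on the torus $L_0$, with $0<\eta\le\eta_0$, and we put
\begin{equation}\label{eq:params}
m=3^d,\qquad \eps=\eta^{1/(2m+6)},\qquad a=\frac1{2\cdot20^d},\qquad\theta=2\,(m^22^m\eps)^a .
\end{equation}
Both $\eps$ and $\theta$ tend to zero with $\eta$.

\subsection{Local form of the weight}
The individual factors $w$ need not be nearly constant, since large terms can cancel between neighbors. Such cancellations are removed by comparing $z$ with a fixed reference configuration (Appendix~\ref{app:potential}).

\begin{proposition}[Local form of the weight]\label{prop:potential}
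Let $o$ be a noise configuration of period five in every direction. There are functions $u_i$ of the noise in $i^{+1}$, periodic in $i$ with period five and independent of $L$, such that
\begin{equation}\label{eq:potential}
W(z)=W(o)\exp\sum_iu_i(z).
\end{equation}
Each $u_i$ is computed with $2^{d+1}$ calls. If the $5^d$ values of $o$ are drawn independently from $\gamma_0$, then $\max_i\gamma(|u_i|>\eps)\le\eps^{m+1}/2$ with probability at least $1/2$.
\end{proposition}

We call $o$ \emph{suitable} if this maximum is at most $\eps^{m+1}$, and we fix a suitable $o$.

\subsection{Reflection positivity}
Proposition~\ref{prop:potential} says that large terms $u_i$ are rare under the sampler. We need them to be rare under $\pi$ as well, in every spatial pattern and in every larger volume. Define
\begin{equation}\label{eq:Omega}
\Omega_L=Z_{L_0}^{1/N_0}\big/Z_L^{1/N}.
\end{equation}

\begin{proposition}[Rare events stay rare]\label{prop:chess}
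Let $L\ge L_0$ be admissible and let $I$ be a set of cells. For each $i\in I$, let $E_i$ be an event that depends on the noise in $i^{+1}$. Then
\begin{equation}\label{eq:chess}
\pi\Big(\bigcap_{i\in I}E_i\Big)\le\prod_{i\in I}\big(\Omega_Le^{\eta/2}\big)^{1/2^d}\,\gamma(E_i)^a .
\end{equation}
This inequality does not require $\eta$ to be small.
\end{proposition}

The proof is in Appendix~\ref{app:chess}. Reflections spread each event over the whole torus, and a trace inequality reduces the torus to side $L_0$. The spread event has a probability under $\gamma$ that is exponentially small in $N_0$. By the Cauchy--Schwarz inequality, passing to $\pi$ costs a square root and a factor $e^{D_2/2}$, which is only $e^{\eta/2}$ per cell.

\subsection{Defects}\label{sec:defdefects}
We want a notion of good region that survives redrawing part of its noise. Fix $\tau\in[1,2]$. For $P\subset j^{+1}$, let $g_{j,P}(z_P)$ be the probability that $|u_j|>\eps$ when $z_P$ is kept and the other cells are drawn from $\gamma_0$. A configuration given on a set $A$ of cells is \emph{good at $j$} if
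\begin{equation}\label{eq:good}
g_{j,P}(z_P)\le\tau\,\eps^{\,m+1-|P|}\qquad\text{for all }P\subset A\cap j^{+1},
\end{equation}
and \emph{bad at $j$} otherwise. This definition has three properties.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item The empty configuration is good everywhere, and erasing cells preserves goodness.
\item If all of $j^{+1}$ is given and the configuration is good at $j$, then $|u_j|\le\eps$.
\item If one missing cell is drawn from $\gamma_0$, the probability that some $j$ turns from good to bad is at most $m2^m\eps$. If $n$ missing cells are drawn, no $j$ turns bad with probability at least $e^{-C\eps n}$.
\end{enumerate}
Property (G1) holds because $o$ is suitable. Property (G2) is the case $P=j^{+1}$, for which $g_{j,P}$ is an indicator function. For (G3), let $i$ be the new cell and let $P\ni i$. The average of $g_{j,P}$ over $z_i$ is $g_{j,P\setminus i}\le\tau\eps^{m+2-|P|}$. By Markov's inequality, each of the at most $m2^m$ new conditions fails with probability at most $\eps$.

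For a full configuration we simply call the cell $j$ good or bad. Let $\Good_A$ be the event that all cells of $A$ are good. A set of cells is \emph{connected} if it is connected by steps of length at most two. At most $C^n$ connected sets of $n$ cells contain a given cell. A \emph{defect} is a maximal connected set of bad cells. Equivalently, a connected set $B$ is a defect when the bad cells in $B^{+2}$ are exactly those of $B$. Distinct defects have disjoint sets $B^{+1}$.

For a nonempty connected set $B$, define a function of the noise in $B^{+1}$ and its mean by
\begin{equation}\label{eq:K}
K_B=\exp\Big(\sum_{j\in B}u_j\Big)\,\mathbf 1\big[z_{B^{+1}}\text{ is bad at every }j\in B\text{ and good at every }j\notin B\big],\qquad\zeta_B=\E_\gamma K_B .
\end{equation}
By (G1), the indicator equals one whenever $B$ is a defect.

\begin{proposition}[Defects are dilute]\label{prop:dilute}
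For every suitable $o$, every $\tau\in[1,2]$ and every admissible $L\ge L_0$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\Omega_L\le3/2$.
\item $\pi(\text{all cells of $I$ are bad})\le\theta^{|I|}$ for every set $I$.
\item $\zeta_B\le(8\theta)^{|B|}$ for every connected $B$.
\item $\pi(K_B>t)\le C^{|B|}t^{-b}$ for every connected $B$ and every $t\ge1$, where $b=a/2^{d+1}$.
\end{enumerate}
The bounds (ii) and (iv) also hold with $\gamma$ in place of $\pi$.
\end{proposition}

The proof is in Appendix~\ref{app:dilute}. Statement (ii) concerns equilibrium only. Statement (iii), which follows from it by induction on $|B|$, bounds the probability of creating a defect in \emph{any} good environment. It therefore also controls a chain that is not yet in equilibrium.

\section{Metropolis tests on patches}\label{sec:chain}

In this section $\eta=\eta_0$, so that $\eps$ and $\theta$ depend only on $d$.

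\subsection{Cell moves and defect moves}\label{sec:moves}
Fix an integer $k\ge2$. A defect $B$ is \emph{light} if $|B|\le k$ and $K_B\le K_{\max}$, and \emph{heavy} otherwise. By Proposition~\ref{prop:dilute}, a given cell lies in a heavy defect with probability at most $(C\theta)^k+C^kK_{\max}^{-b}$, under both $\pi$ and $\gamma$. We choose $K_{\max}=C_1^k$, with $C_1=C_1(d)\ge1$ large enough that
\begin{equation}\label{eq:heavy}
\Prob(\text{a given cell lies in a heavy defect})\le2^{-k}\qquad\text{under $\pi$ and under $\gamma$}.
\end{equation}
Put $\alpha=2^{-k}/K_{\max}$. Each move redraws some cells from $\gamma_0$ to obtain a proposal $z'$.

\paragraph{Cell move at $i$.} Redraw $z_i$. If both $z$ and $z'$ belong to $\Good_{i^{+1}}$, accept with probability $\min[1,W(z')/W(z)]$. Otherwise reject. By (G1)--(G3), the rejection probability from any state in $\Good_{i^{+1}}$ is at most $C\eps$.

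\paragraph{Defect move at $B$.} For a connected set with $|B|\le k$, redraw the cells of $B^{+1}$ and accept with probability
\begin{equation}\label{eq:accept}
\begin{cases}
\alpha&\text{if $B$ is a light defect of $z$ and }z'\in\Good_{B^{+2}}\quad\text{(removal)},\\
\alpha\,W(z')/W(z)&\text{if $z\in\Good_{B^{+2}}$ and $B$ is a light defect of $z'$}\quad\text{(creation)},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
In a creation, (G2) gives $W(z')/W(z)\le e^{2\eps|B^{+2}|}K_B(z')\le2^{|B|}K_B(z')$, so Eq.~\eqref{eq:accept} is at most one.

Both moves satisfy detailed balance with respect to $\pi$. The proposal is reversible for $\gamma$, and the acceptance probabilities in the two directions have the ratio $W(z')/W(z)$. By (G3) and Proposition~\ref{prop:dilute}(iii), uniformly in the current state,
\begin{equation}\label{eq:rates}
\Prob(\text{removal})\ge\alpha\,2^{-|B|}\ \text{ if $B$ is a light defect},\qquad\Prob(\text{creation})\le\alpha\,(16\theta)^{|B|}.
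\end{equation}

\subsection{Convergence}\label{sec:convergence}
A \emph{run at $B$} repeats the defect move at $B$ a total of $\lceil\alpha^{-1}\theta^{-|B|/2}\rceil$ times. A \emph{round} consists of one run at every connected $B$ with $|B|\le k$, followed by one cell move at every cell. Runs and cell moves are called \emph{steps}, with \emph{support} $B$ and $\{i\}$, respectively.

A step with support $B$ reads only the cells of $B^{+3}$. This set meets the corresponding sets of at most $C^k$ other steps of the round. By greedy coloring, we arrange the runs, and then the cell moves, in at most $C^k$ layers within which these sets are disjoint. The layers are executed in a fixed order.

The algorithm draws $z\sim\gamma$, which is the noise of an uncorrected sample. It then performs $k$ rounds and returns $F(z)$.

\begin{proposition}[Convergence]\label{prop:converge}
For every suitable $o$ and every $\tau\in[1,2]$, the state $z$ after $k$ rounds can be coupled to $z^*\sim\pi$ so that $\Prob(z_i\ne z_i^*)\le C2^{-k}$ for every cell $i$.
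\end{proposition}

The proof is in Appendix~\ref{app:converge}. In each round nearly every cell receives fresh noise, so memory of the initial state survives only along a chain of rare failures in space and time. Heavy defects are never created or removed. The Markov chain is therefore not ergodic in general, and no bound on its mixing time from an arbitrary state is claimed. Equation~\eqref{eq:heavy} bounds the error that this causes.

\subsection{Implementation and cost}\label{sec:cost}
The $k$ rounds contain at most $C^k$ moves per cell. To complete the proof of Theorem~\ref{thm:main}, we must find a suitable $o$ and decide the conditions~\eqref{eq:good} using calls only.

\paragraph{Reference configuration.} Draw $k$ independent candidates for $o$. For each, estimate the $5^d$ probabilities $\gamma(|u_i|>\eps)$ to within $\eps^{m+1}/4$, and keep the candidate whose largest estimate is smallest. By Proposition~\ref{prop:potential} and Chebyshev's inequality, $C^k$ calls give a suitable $o$ except with probability $2\cdot2^{-k}$.

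\paragraph{Goodness tests.} Choose $\tau$ uniformly in $[1,2]$, independently of everything else. Regard the initial state and all proposals as drawn in advance, so that each cell has a list of at most $C^k$ possible values. Because of the layered schedule, the final value of $z_i$ depends only on operations within distance $C^k$ of $i$. These operations can involve at most $T\le C^k$ different numbers $g_{j,P}(z_P)$, with $z_P$ taken from the lists. None of these numbers depends on $\tau$.

Put $\Delta=2^{-k}\eps^{m+1}/T$. The probability that one of the $T$ numbers is within $\Delta$ of its threshold in Eq.~\eqref{eq:good} is at most $2\cdot2^{-k}$. When a number is first needed, estimate it from $\lceil\Delta^{-3}\rceil$ independent draws and store the result. These draws may also be regarded as made in advance. By Chebyshev's inequality, all $T$ estimates are accurate to within $\Delta$ except with probability $2^{-k}$. Outside these events, the implemented algorithm gives the same $z_i$ as the ideal one. If a wrong test elsewhere makes Eq.~\eqref{eq:accept} exceed one, the proposal is accepted.

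The total number of calls is at most $C^kN$. By (S1) and Proposition~\ref{prop:converge}, the output differs from $F(z^*)\sim p$ in a given cell with probability at most $C2^{-k}$. Taking $k=\lceil\log_2(C/\delta)\rceil$ proves Theorem~\ref{thm:main}.

\section{Mass gap and volume dependence of the ESS}\label{sec:gap}

The dilute defect gas also constrains the target (proof in Appendix~\ref{app:gap}).

\begin{theorem}[Mass gap]\label{thm:gap}
Let the target be as in Sec.~\ref{sec:targets}. Suppose that a local sampler has $D_2\le\eta N_0$ on an admissible torus of side $L_0$, with $0<\eta\le\eta_0$. Let $L\ge L_0$ be admissible, and let $O_1$ and $O_2$ depend on the field in sets of cells $X$ and $Y$ at distance $r\ge4$. Then, with norms taken in $L^4(p)$ and $c=c(d)>0$,
\begin{equation}\label{eq:gap}
|\Cov_p(O_1,O_2)|\le2\,|X|^{1/2}\,\|O_1\|_4\|O_2\|_4\;\eta^{\,cr}.
\end{equation}
\end{theorem}

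The bound holds in every channel. For a gauge theory, samplers that satisfy Eq.~\eqref{eq:threshold} with a fixed physical range would therefore give a lower bound on the glueball masses that is uniform in the lattice spacing. We do not prove that such samplers exist.

Define the correlation length $\xi\in[0,\infty]$ as the infimum of all $s>0$ with the following property. For all bounded local observables $O_1$ and $O_2$, the quantity $\liminf_{L\to\infty}|\Cov_p(O_1,O_2(x))|$ is $O(e^{-|x|_\infty/s})$, where $O_2(x)$ is the translate of $O_2$ by $x$. Theorem~\ref{thm:gap} gives $\xi\le R/[c\log(1/\eta)]$. Solving for $\eta$ yields a lower bound on $D_2$.

\begin{corollary}[Volume law]\label{cor:law}
For every target of Sec.~\ref{sec:targets} with $\xi>0$, every local sampler of range $R$ and every admissible $L$,
\begin{equation}\label{eq:law}
D_2\ \ge\ \Big(\frac LR\Big)^d\min\big\{\eta_0,\ e^{-CR/\xi}\big\}.
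\end{equation}
\end{corollary}

For $R$ comparable to $\xi$, the right-hand side counts correlation volumes, as does the free-field formula of Ref.~\cite{IsoWang}. Equation~\eqref{eq:law} holds with interactions and does not depend on the width or the training of the network. An ESS fraction of order one requires $R\gtrsim\xi\log(L/R)$. In a massless theory, every local sampler loses at least $\eta_0$ per cell.

\section{\texorpdfstring{$\phi^4$}{phi4} theory}\label{sec:phi4}

For the theory studied in Ref.~\cite{IsoWang}, we can determine when the threshold is attainable. Let $d\ge2$, $\kappa>0$, $\lambda>0$ and
\begin{equation}\label{eq:phi4}
S=\sum_x\Big[-2\kappa\sum_\mu\phi_x\phi_{x+\hat\mu}+\phi_x^2+\lambda(\phi_x^2-1)^2\Big].
\end{equation}
Let $G(x)=\langle\phi_0\phi_x\rangle$ in the infinite-volume state with free boundary conditions, and let $1/\xi_\phi=-\lim_n n^{-1}\log G(n\hat1)$. The length $\xi_\phi$ is finite precisely in the symmetric phase $\kappa<\kappa_c$~\cite{ABF,Simon}.

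\begin{theorem}[Attainability]\label{thm:phi4}
For the action~\eqref{eq:phi4}, a local sampler that satisfies Eq.~\eqref{eq:threshold} exists if and only if $\xi_\phi<\infty$. Every such sampler has $R\ge c\,\xi_\phi$. If $\xi_\phi<\infty$, there is such a normalizing flow with
\begin{equation}
R\le C'(1+\xi_\phi)\log(2+\xi_\phi),
\end{equation}
where $C'$ depends only on $d$, $\lambda$ and an upper bound on $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:phi4}. The flow is built from exact conditional distributions in blocks. It shows that the hypothesis of Theorem~\ref{thm:main} can hold arbitrarily close to the critical point. It gives no bound on the size of a network that represents the flow.

\section{Discussion}\label{sec:discussion}

\subsection{Role of the assumptions}
Two examples concern algorithms which, like ours, output in each cell one of the values drawn for that cell. In both, $R=1$, the single-site measure is $\gamma_0$, and $F$ is the identity.

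\paragraph{Reflection symmetry is needed.} Let a site be empty with probability $1-t$ and otherwise carry a uniform value in $\mathbb Z_3$. Give each occupied site the Boltzmann factor $6/t$. Give each link the factor $s$, unless both ends are empty or $\phi_{x+\hat\mu}=\phi_x+1$. This action is local and translation invariant but not reflection invariant. As $s\to0$, only the empty configuration survives on the torus of side $10$, so $D_2/N_0\to-\log(1-t)$. On the torus of side $30$, three fully occupied configurations dominate. Producing them takes of order $1/t$ draws per cell, and $t$ can be arbitrarily small.

\paragraph{A power of $1/\delta$ is needed.} Let the sites be independent, with $w=1/t$ on a set of probability $\eta_0t^2$ and $w=1$ elsewhere, where $t\le1$. Then $D_2\le\eta_0N$, and the target gives this set probability at least $\eta_0t/2$. An accuracy $\delta=\eta_0t/4$ therefore requires at least $\eta_0/(16\delta)$ draws per cell. This is the known obstruction for approximate rejection sampling~\cite{BlockPolyanskiy}.

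\paragraph{Cases not covered.} Strict locality excludes continuous-time flows, correlated Gaussian priors such as that of Ref.~\cite{IsoWang}, and hierarchical models whose range grows with $L$. The assumptions on the action exclude dynamical fermions and improved actions that extend beyond a unit hypercube.

\subsection{Implications for the assessment of samplers}
The ESS fraction in the target volume can be exponentially small for a sampler that is easy to correct. The theorems suggest reporting $D_2R^d/V$, the divergence per cell. Two qualifications apply. First, the hypothesis concerns the population ESS, which a finite sample can overestimate~\cite{ChatterjeeDiaconis,IsoWang}. Second, the exponent $a$ in Eq.~\eqref{eq:params} makes our $\eta_0$ extremely small and our $C$ extremely large. No existing trained sampler is claimed to satisfy Eq.~\eqref{eq:threshold}, and the moves of Sec.~\ref{sec:chain} were chosen to make the proof simple. The threshold of a plain patch Metropolis algorithm would have to be found numerically.

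Equation~\eqref{eq:threshold} counts errors at all scales, so the allowed divergence per lattice site decreases as $R^{-d}$. Iso and Wang found that short-distance errors are cheap to relax~\cite{IsoWang}. Whether a similar threshold holds for their coarse-grained divergence, combined with local relaxation, remains open.

\section{Conclusions}\label{sec:concl}

For strictly local samplers of the reflection-symmetric theories considered here, accuracy need not improve with the volume. A sufficiently small divergence per cell on one torus allows correction on all larger admissible tori, at a cost per cell that depends only on the dimension and the desired error. The same condition implies that the target is massive. The range of the sampler must therefore be at least of the order of the correlation length, and in $\phi^4$ theory this range suffices up to a logarithm. The remaining problems are to obtain a realistic threshold, to allow exponential tails and fermions, and to train samplers that reach the threshold near the continuum limit.

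\appendix

\section{Derivations}\label{app:deriv}

\subsection{Local form of the weight}\label{app:potential}
Let $w_{(i)}$ be the product of the $2^d$ factors of $W$ that contain $z_i$, and put
\[
\rho_i=w_{(i)}\Big/\int w_{(i)}\,\gamma_0(dz_i).
\]
The denominator is finite almost surely because $Z_L<\infty$. The function $\rho_i$ is the conditional density of $z_i$ under $\pi$, given all other cells. It depends only on the noise in $i^{+1}$, is independent of $L$, and has $\E_\gamma\rho_i=1$. Write $f_A$ for the density with respect to $\gamma$ of the marginal of $\pi$ on $A$.

\paragraph{Conditional densities are close to one.} On the torus $L_0$ we have $D_{\rm KL}(\pi\|\gamma)\le D_2\le\eta N_0$. Relative entropy with respect to a product measure is superadditive over disjoint sets. The $N_0/5^d$ translates of $A=i^{+1}$ by multiples of five are disjoint and have the same marginal. Each therefore has relative entropy at most $5^d\eta$, and Pinsker's inequality gives $\E_\gamma|f_A-1|\le C\sqrt\eta$. Since $f_A=\rho_if_{A\setminus i}$,
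\[
\E_\gamma|\rho_i-f_A|=\E_\gamma|1-f_{A\setminus i}|\le\E_\gamma|1-f_A| .
\]
Hence $\E_\gamma|\rho_i-1|\le C\sqrt\eta$, and
\begin{equation}\label{eq:rho}
\gamma\big(|\log\rho_i|>\eps/2\big)\le C\sqrt\eta/\eps=C\eps^{m+2}.
\end{equation}

\paragraph{Telescoping.} Number the $5^d$ residue classes of cells modulo five. Let $z^{(s)}$ equal $z$ on the first $s$ classes and $o$ on the others. For $i$ in class $s$, define
\[
u_i(z)=\log w_{(i)}\big(z^{(s)}\big)-\log w_{(i)}\big(z^{(s-1)}\big).
\]
No factor of $W$ contains two cells of the same class. The sum of $u_i$ over class $s$ is therefore $\log W(z^{(s)})-\log W(z^{(s-1)})$, which proves Eq.~\eqref{eq:potential}.

Now let $o$ be random and $z\sim\gamma$. The cells of $i^{+1}$ belong to different classes, so the restrictions of $z^{(s)}$ and $z^{(s-1)}$ to $i^{+1}$ both have the law $\gamma$. They differ only at $i$, so $w_{(i)}$ may almost surely be replaced by $\rho_i$ in the definition of $u_i$. By Eq.~\eqref{eq:rho}, the mean over $o$ of $\max_i\gamma(|u_i|>\eps)$ is at most $C\eps^{m+2}\le\eps^{m+1}/4$. Markov's inequality completes the proof of Proposition~\ref{prop:potential}.

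\subsection{Rare events stay rare}\label{app:chess}
Tile the torus by closed boxes of side $5R$. Their number in each direction is even. For a function $0\le h\le1$ of the field in one box, let $\Theta_th$ be its image in box $t$ under successive reflections in the faces of the boxes. Put
\[
Z_L[h]=\int e^{-S}\prod_t\Theta_th\;d\phi .
\]

\paragraph{Chessboard estimate.} Given the variables in two opposite reflection planes, the two halves of the torus are independent and are mirror images of each other. Thus $p$ is reflection positive. The chessboard estimate~\cite{FILS} then states that, for any such functions $h_t$,
\begin{equation}\label{eq:FILS}
\E_p\prod_t\Theta_th_t\le\prod_t\big(Z_L[h_t]/Z_L\big)^{5^d/N}.
\end{equation}

\paragraph{Reduction to the small torus.} We claim that
\begin{equation}\label{eq:trace}
Z_L[h]^{1/N}\le Z_{L_0}[h]^{1/N_0}.
\end{equation}
Consider a rectangular torus with an even number of boxes in each direction, and $n$ boxes in the first. Integrating over the interior of one layer of boxes gives a nonnegative kernel $\mathcal T(\psi,\psi')$ between the fields on its two bounding planes. The next layer is the mirror image and gives the transposed kernel. The full integral is therefore
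\[
\mathrm{tr}\,(\mathcal T\mathcal T^*)^{n/2}=\sum_js_j^n,
\]
where the $s_j$ are the singular values of $\mathcal T$. Its $n$th root is nonincreasing in $n$. If $\mathcal T$ is not square integrable, apply this to increasing square-integrable truncations and use monotone convergence. Shrinking the $d$ directions one at a time gives Eq.~\eqref{eq:trace}.

\paragraph{Use of the ESS.} Let $h_i(\phi)$ be the probability over $\omega$ that $H(\phi,\omega)\in E_i$. This event depends only on $\phi$ and $\omega$ in $i^{+2}$, so $h_i$ is a function of the field in one box. Align the tiling with this box.

On the torus $L_0$, bound $\Theta_th_i$ by one except in the $N_0/10^d$ boxes that are translates of the original box by multiples of $10R$. In those boxes $\Theta_t$ is a translation. They involve disjoint sets of variables $\omega$, so (S3) gives
\[
Z_{L_0}[h_i]/Z_{L_0}\le\pi(\mathcal E),
\]
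where $\mathcal E$ is the intersection of the corresponding translates of $E_i$. By the Cauchy--Schwarz inequality and independence under $\gamma$,
\[
\pi(\mathcal E)\le e^{D_2/2}\gamma(\mathcal E)^{1/2}\le e^{\eta N_0/2}\,\gamma(E_i)^{N_0/(2\cdot10^d)} .
\]
Combining this with Eqs.~\eqref{eq:Omega} and~\eqref{eq:trace} gives
\begin{equation}\label{eq:onebox}
\big(Z_L[h_i]/Z_L\big)^{5^d/N}\le\big(\Omega_Le^{\eta/2}\big)^{5^d}\gamma(E_i)^{1/2^{d+1}} .
\end{equation}

Suppose first that $I$ lies in one residue class modulo ten. Then $\pi(\bigcap_IE_i)=\E_p\prod_Ih_i$ by (S3). By Eq.~\eqref{eq:FILS}, this is at most the product over $I$ of the right-hand sides of Eq.~\eqref{eq:onebox}. For a general $I$, the probability is at most the geometric mean of the bounds for its $10^d$ residue classes. This is Eq.~\eqref{eq:chess}.

\subsection{Defects are dilute}\label{app:dilute}
We first prove (ii)--(iv) on any admissible torus $L\ge L_0$ for which $\Omega_L\le3/2$. This includes $L=L_0$. We then deduce (i) for all $L$. Taking $\eta_0\le1/2$ makes the prefactor in Eq.~\eqref{eq:chess} at most two.

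\paragraph{Bad cells.} By (G1) and (G3), a given cell is bad with $\gamma$-probability at most $m^22^m\eps$. Proposition~\ref{prop:chess} gives (ii). Under $\gamma$, the same bound follows from independence within each residue class modulo ten and the same geometric mean.

\paragraph{Removing defects.} Let $A$ be a set of cells. Let $\mathcal E$ be the event that the defects meeting $A$ are exactly $B_1,\dots,B_l$. We claim that
\begin{equation}\label{eq:remove}
\pi(\mathcal E)\le\pi(\Good_A)\prod_s2^{|B_s|}\zeta_{B_s}.
\end{equation}
Put $U=\bigcup_sB_s^{+1}$ and $J=U^{+1}$, and fix the noise outside $U$. The conditional law of $z_U$ is proportional to $\exp(\sum_{j\in J}u_j)\,\gamma(dz_U)$. We compare masses for this unnormalized measure.

On $\mathcal E$, the cells of $J\cup A$ outside $\bigcup_sB_s$ are good. The sets $B_s^{+1}$ are disjoint, so by (G2) the mass of $\mathcal E$ is at most $e^{\eps|J|}\prod_s\zeta_{B_s}$. If this mass is nonzero, the fixed outside configuration is good at every $j\in J\cup A$. For $j\in B_s$ this holds because $j^{+1}\subset U$, and for the other $j$ it follows from (G1). By (G2) and (G3), the mass of $\Good_A$ is then at least $e^{-C\eps|U|-\eps|J|}$. The ratio of the two masses gives Eq.~\eqref{eq:remove} for small $\eps$.

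\paragraph{Inserting a defect.} Let $B$ be connected, let $A=B^{+4}$, and let $E$ be an event that depends on the noise in $B^{+1}$. We claim that
\begin{equation}\label{eq:insert}
\pi\big(E,\ \text{all cells of $B$ are bad}\big)\ge2^{-|B|}\,\pi(\Good_A)\int_EK_B\,d\gamma .
\end{equation}
Fix the noise outside $U=B^{+3}$, and use the unnormalized measure $\exp(\sum_{j\in A}u_j)\,\gamma(dz_U)$. The mass of $\Good_A$ is at most $e^{\eps|A|}$. It vanishes unless the outside configuration is good on $A$, which we may therefore assume.

Place on $B^{+1}$ any values in $E$ with $K_B>0$. No set $j^{+1}$ meets both $B^{+1}$ and the complement of $U$. The combined partial configuration is therefore good on $A\setminus B$. By (G3), it remains so with probability at least $e^{-C\eps|U|}$ when the rest of $U$ is drawn. The event on the left of Eq.~\eqref{eq:insert} thus has mass at least $e^{-C\eps|A|}\int_EK_B\,d\gamma$. This proves the claim.

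\paragraph{Induction on the size.} We now show, for all $B$ and $E$ as above, that
\begin{equation}\label{eq:domination}
\int_EK_B\,d\gamma\le8^{|B|}\,\pi\big(E,\ \text{all cells of $B$ are bad}\big).
\end{equation}
Together with (ii), this implies (iii). Let $|B|=n$, and assume (iii) for all smaller connected sets. The set $A=B^{+4}$ has at most $9^dn$ cells.

A defect of size at least $n$ that meets $A$ contains a connected set of exactly $n$ bad cells that meets $A$. By (ii), this has probability at most $9^dn(C\theta)^n\le1/2$. On the complementary event, all defects meeting $A$ are smaller than $n$. Summing Eq.~\eqref{eq:remove} over all such families gives
\[
\frac12\le\pi(\Good_A)\exp\Big[\sum_{B'\cap A\ne\emptyset}(16\theta)^{|B'|}\Big]\le\pi(\Good_A)\,e^{C\theta n}\le2^n\,\pi(\Good_A),
\]
where the sum is over connected sets $B'$. Inserting this bound into Eq.~\eqref{eq:insert} proves Eq.~\eqref{eq:domination}, because $2^{2n+1}\le8^n$.

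\paragraph{Large weights.} Markov's inequality gives $\gamma(\rho_i>t)\le\min(1,1/t)$. Put $s=a/2$ and write $\rho_i^s=\int_0^\infty\mathbf 1[\rho_i>t]\,st^{s-1}dt$. Proposition~\ref{prop:chess} then yields, for every set $I$,
\begin{equation}\label{eq:moments}
\E_\pi\prod_{i\in I}\rho_i^s\le\Big[2\int_0^\infty\min(1,t^{-a})\,st^{s-1}dt\Big]^{|I|}=4^{|I|}.
\end{equation}

Split $A=B^{+1}$ into its $2^d$ residue classes $I_1,I_2,\dots$ modulo two. Write $f_A=\prod_lf^{(l)}$, where $f^{(l)}$ is the conditional density of the noise in $I_l$ given the earlier classes. Cells of $I_l$ share no factor of $W$, so their conditional density given \emph{all} other cells is $\prod_{i\in I_l}\rho_i$. The density $f^{(l)}$ is a conditional average of this one. Convexity of $f\mapsto\int f^{1+s}d\gamma$ and Eq.~\eqref{eq:moments} give
\[
\E_\pi\big(f^{(l)}\big)^s\le\E_\pi\prod_{i\in I_l}\rho_i^s\le4^{|I_l|}.
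\]
By H\"older's inequality, $\E_\pi f_A^{\,b}\le4^{|A|}$ with $b=s/2^d$. Equation~\eqref{eq:domination} implies $K_B\le8^{|B|}f_A$ almost everywhere, so Markov's inequality proves (iv). Under $\gamma$, (iv) follows from $\gamma(K_B>t)\le\zeta_B/t\le1/t$.

\paragraph{Transfer to larger volumes.} Since $o$ is periodic, $W(o)=w_*^N$ with $w_*$ independent of $L$. On any admissible torus, restricting to configurations without bad cells gives
\[
Z_L\ge w_*^Ne^{-C\eps N}
\]
by (G1)--(G3). On the torus $L_0$, where (iii) has been proved, summing over all families of defects gives
\[
Z_{L_0}\le w_*^{N_0}e^{\eps N_0}\prod_B(1+\zeta_B)\le w_*^{N_0}e^{(\eps+C\theta)N_0}.
\]
Hence $\Omega_L\le e^{C(\eps+\theta)}\le3/2$. This proves (i), and with it (ii)--(iv) for every admissible $L\ge L_0$.

\subsection{Convergence of the chain}\label{app:converge}
Run two copies of the chain with the same proposals and the same uniform variables in the acceptance tests. Start one from $\gamma$ and the other, independently, from $\pi$. The second copy keeps the law $\pi$.

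An accepted defect move at $B$ only adds or removes the defect $B$. For any other defect $B'$, it changes no noise in $B'^{+1}$. An accepted cell move changes neither the defects nor the noise in their sets $B^{+1}$. Thus the heavy defects of each copy are fixed by its initial state, and a light defect $B$ is affected only by runs at $B$.

\paragraph{Faulty steps.} Call a run at $B$ \emph{faulty} if, in either copy, a creation occurs during it, or a light defect $B$ present at its start survives the whole run. Call a cell move at $i$ faulty if, in either copy, it is rejected although the state belongs to $\Good_{i^{+1}}$.

Condition on the past. By Eq.~\eqref{eq:rates}, a creation during the run has probability at most $2(16\sqrt\theta)^{|B|}$ in each copy. Survival has probability at most $\exp[-(2\sqrt\theta)^{-|B|}]\le(2\sqrt\theta)^{|B|}$. A step with support $B$ is therefore faulty with conditional probability at most $\nu^{|B|}$, where $\nu=\max(96\sqrt\theta,C\eps)$. It follows that, given the initial states, distinct steps with supports $B_1,\dots,B_n$ are all faulty with probability at most $\prod_s\nu^{|B_s|}$.

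We use three consequences of the definitions.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If either copy has a light defect $B$ after the runs of round $t$, then the run at $B$ in round $t$ was faulty. Indeed, the defect was either created in that run or survived it.
\item If the cell move at $i$ in round $t$ is rejected in either copy, then $i\in B^{+1}$, where $B$ is a heavy defect or the support of a faulty step of round $t$. Indeed, either the move itself is faulty, or $i^{+1}$ meets a defect, which is heavy or is covered by (a).
\item If the run at $B$ in round $t\ge2$ changes either copy, then the run at $B$ is faulty in round $t$ or in round $t-1$. Indeed, if no creation occurs, the run removes a defect left by the previous round, and (a) applies.
\end{enumerate}

\paragraph{Tracing a disagreement.} Suppose that the copies differ at $i$ at the end of round $t$. The cell move at $i$ was then not accepted in both copies, so (b) applies.

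If $t\ge2$ and the copies agreed at $i$ at the end of round $t-1$, some step of round $t$ created the difference. That step read a cell $i'$ at which the copies already differed. By (c) for a run, or by (b) for a cell move, both $i$ and $i'$ lie in one set $B^{+3}$. Here $B$ is a heavy defect or the support of a faulty step of round $t$ or $t-1$. Continue backward from $i'$ until the end of round $t-1$ is reached, and then repeat the argument in that round.

A disagreement at $i$ after round $k$ thus produces a sequence of faulty steps. We stop it at the first heavy defect or at the first step of round one, and we erase loops so that its steps are distinct. Its supports $B_1,\dots,B_n$ have the following properties, with $B_0=\{i\}$ and $n\ge0$:
\begin{itemize}[leftmargin=2em]
\item $B_s$ meets $B_{s-1}^{+6}$ for every $s\ge1$;
\item the first step belongs to round $k$, and the rounds of consecutive steps differ by at most one;
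\item either $n\ge k$, or $B_n^{+6}$ meets a heavy defect of one of the two initial states.
\end{itemize}

\paragraph{Counting.} Given a step with support $B_s$, the next step has three possible rounds and two possible types. Its support contains one of at most $13^d|B_s|$ cells. Summing over all sequences of length $n$ with the first two properties gives
\[
\sum|B_n|\prod_{s=1}^n\nu^{|B_s|}\le\Big(6\cdot13^d\sum_{B\ni0}|B|\,\nu^{|B|}\Big)^n\le4^{-n}
\]
for small $\nu$, where the inner sum is over connected sets. By Eq.~\eqref{eq:heavy}, a given set $B_n^{+6}$ meets a heavy defect of one of the initial states with probability at most $2\cdot13^d|B_n|2^{-k}$. Therefore
\[
\Prob(z_i\ne z_i^*)\le\sum_{n\ge k}4^{-n}+2\cdot13^d\,2^{-k}\sum_{n\ge0}4^{-n}\le C2^{-k},
\]
which proves Proposition~\ref{prop:converge}.

\subsection{Mass gap}\label{app:gap}
Let $z$ and $z'$ be independent with law $\pi$, and put $v_j=u_j(z)+u_j(z')$. For a set $A$ of cells, let $\sigma_A$ exchange $z_i$ and $z_i'$ for all $i\in A$. Put $\underline v_j=\min_Av_j\circ\sigma_A$, which is invariant under every exchange.

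Given $(z,z')$, declare each cell $j$ \emph{open} independently with probability $1-e^{\underline v_j-v_j}$. With respect to $\gamma\otimes\gamma$, the joint density of $(z,z')$ and the open set $\mathcal O$ is proportional to
\begin{equation}\label{eq:open}
\prod_{j\in\mathcal O}\big(e^{v_j}-e^{\underline v_j}\big)\prod_{j\notin\mathcal O}e^{\underline v_j}.
\end{equation}

\paragraph{Exchange symmetry.} Let $A$ be the smallest set that contains $X^{+1}$ and contains every set $j^{+1}$, $j\in\mathcal O$, that it meets. It depends only on $\mathcal O$, and $\sigma_A$ preserves the density~\eqref{eq:open}. Write $O_l$ and $O_l'$ for the observables evaluated on $F(z)$ and $F(z')$. If $A$ misses $Y^{+1}$, then $\sigma_A$ reverses the sign of $O_1-O_1'$ and preserves $O_2-O_2'$. This event therefore contributes nothing to $\E[(O_1-O_1')(O_2-O_2')]=2\,\Cov_p(O_1,O_2)$. H\"older's inequality gives
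\begin{equation}\label{eq:holder}
|\Cov_p(O_1,O_2)|\le2\,\|O_1\|_4\|O_2\|_4\;\Prob\big(A\cap Y^{+1}\ne\emptyset\big)^{1/2}.
\end{equation}

\paragraph{Open cells are dilute.} Let $E_j$ be the event that $|u_j|>\eps$ for at least one of the $2^m$ ways of choosing each cell of $i\in j^{+1}$ from $z$ or from $z'$. Its probability under $\gamma\otimes\gamma$ is at most $2^m\eps$. Outside $E_j$, the cell $j$ is open with probability at most $4\eps$.

Two independent copies of the sampler form a local sampler for two copies of the theory, with $\eta$ replaced by $2\eta$ and $\Omega_L$ by $\Omega_L^2\le9/4$. Proposition~\ref{prop:chess} applied to this pair gives
\[
\Prob(I\subset\mathcal O)\le\E\prod_{j\in I}\big(\mathbf 1_{E_j}+4\eps\big)\le(C\eps^a)^{|I|}.
\]
If $A$ meets $Y^{+1}$, there is a self-avoiding path of open cells from $X^{+2}$ to $Y^{+2}$ with steps of length at most two. It contains at least $r/2-1\ge r/4$ cells. Counting its initial segments bounds the probability in Eq.~\eqref{eq:holder} by $|X|(C\eps^a)^{r/4}$. For small $\eta_0$ we have $C\eps^a\le\eps^{a/2}$, and Eq.~\eqref{eq:gap} follows with $c=a/[16(2m+6)]$.

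\section{A local flow for \texorpdfstring{$\phi^4$}{phi4} theory}\label{app:phi4}

In this appendix, $C'$ may depend on $d$, $\lambda$ and an upper bound on $\kappa$. We use three standard facts.

First, Griffiths' inequalities show that zero-field two-point functions increase with the couplings, and the spectral representation gives $G(x)\le G(0)e^{-|x|_\infty/\xi_\phi}$~\cite{GlimmJaffe}.

Second, the inequality of Ding, Song and Sun~\cite{DSS}, in the form given for $\phi^4$ theory in Proposition~2.4 of Ref.~\cite{BD}, bounds covariances in an arbitrary site-dependent external field by their zero-field values. On any finite subset of $\mathbb Z^d$ and in any such field, it follows that
\begin{equation}\label{eq:DSS}
0\le\Cov(\phi_x,\phi_y)\le G(x-y).
\end{equation}

Third, $\E_pe^{\phi_x^2}\le C'$ uniformly in $L$. To see this, put $M_j=\E_p\phi_x^{2j}$. Integration by parts, H\"older's inequality and translation invariance give $4\lambda M_{j+1}\le C'M_j+(2j-1)M_{j-1}$, and hence $M_j\le(C'\sqrt j)^j$. In particular, $G(0)\le C'$.

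\paragraph{Necessity.} Apply Theorem~\ref{thm:gap} with $\eta=\eta_0$ to $\phi_0$ and $\phi_x$. The two-point function on the torus dominates that of a box with free boundary conditions. Letting $L\to\infty$ gives $G(x)\le C'\eta_0^{\,c(|x|_\infty/R-1)}$ for large $|x|_\infty$. Thus $\xi_\phi\le R/[c\log(1/\eta_0)]$.

\paragraph{Construction.} Assume $\xi_\phi<\infty$. Divide the lattice into blocks of side $\ell\ge2$, and color them by their coordinates modulo two. Order the blocks by color, and arbitrarily within a color. For a block $Q$, let $Q^*$ be the concentric cube of side $3\ell$. It contains no other block of the color of $Q$.

Let $q_Q$ be the density of $\phi_Q$ in the theory on $Q^*$ with free boundary conditions, conditioned on the field in the earlier blocks of $Q^*$. Put $q=\prod_Qq_Q$. Successive conditional distribution functions~\cite{Rosenblatt} realize $q$ as an invertible map of independent uniform variables. The field in a block depends on the noise within $2^d-1$ blocks, and the inverse map depends only on $Q^*$. The weight $e^{-S}/q$ is a product of local factors. This flow is therefore a local sampler of range $R=2^{d+2}\ell$.

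\paragraph{Overlap.} On the torus $L_0=10R$, the number $n$ of blocks depends only on $d$. Write $p=\prod_Qp_Q$, where $p_Q$ is the conditional density of $\phi_Q$ given all earlier blocks. Let $\psi$ be the field outside $Q^*$. Let $q_Q^\psi$ be the conditional density of $\phi_Q$ under $p$, given $\psi$ and the earlier blocks of $Q^*$. Then $q_Q=q_Q^0$, and $p_Q$ is a conditional average of $q_Q^\psi$. H\"older's inequality and the convexity of $f\mapsto\int f^{n+1}q_Q^{-n}$ give
\begin{equation}\label{eq:phi4holder}
e^{D_2}=\E_p\prod_Q\frac{p_Q}{q_Q}\le\max_Q\E_p\Big(\frac{p_Q}{q_Q}\Big)^n\le\max_Q\E_p\Big(\frac{q_Q^\psi}{q_Q}\Big)^n .
\end{equation}

Let $\mathcal Z(\phi_Q,\psi)$ be the partition function of the later blocks of $Q^*$, on which all fixed values act as external fields. Put $\Gamma(\phi_Q)=\log\mathcal Z(\phi_Q,\psi)-\log\mathcal Z(\phi_Q,0)$. Then $q_Q^\psi\propto q_Qe^\Gamma$, so
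\begin{equation}\label{eq:ratio}
\frac{q_Q^\psi(\phi_Q)}{q_Q(\phi_Q)}=\int e^{\Gamma(\phi_Q)-\Gamma(\phi_Q')}\,q_Q^\psi(\phi_Q')\,d\phi_Q' .
\end{equation}
A mixed second derivative of $\log\mathcal Z$ with respect to $\phi_Q$ and $\psi$ is $(2\kappa)^2$ times a sum of boundedly many covariances at distance at least $\ell-1$. By Eq.~\eqref{eq:DSS},
\[
|\Gamma(\phi_Q)-\Gamma(\phi_Q')|\le C'e^{-(\ell-1)/\xi_\phi}\sum_{y\text{ adjacent to }Q^*}|\psi_y|\sum_{x\in Q}\big(|\phi_x|+|\phi_x'|\big).
\]
The right-hand side is at most $C'\ell^{2d}e^{-(\ell-1)/\xi_\phi}$ times a convex combination of the squares $\psi_y^2$, $\phi_x^2$ and $\phi_x'^2$. In Eqs.~\eqref{eq:phi4holder} and~\eqref{eq:ratio}, each of these variables has the single-site law of $p$. Jensen's inequality and $\E_pe^{\phi_x^2}\le C'$ therefore give
\[
D_2\le C'\ell^{2d}e^{-(\ell-1)/\xi_\phi}
\]
whenever the right-hand side is sufficiently small. The choice $\ell=\lceil C'(1+\xi_\phi)\log(2+\xi_\phi)\rceil$, with $C'$ large enough, gives Eq.~\eqref{eq:threshold}. This proves Theorem~\ref{thm:phi4}.

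\end{document}
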